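# A SHORT PROOF OF STRONG CONVERGENCE OF A MANN-TYPE ALGORITHM FOR k-STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Cho, Kang, Qin and Shang for finitely many non-self strict pseudo-contractions with a common fixed point in a real Hilbert space. Under their control conditions, each ball about the prospective limit is invariant under all sufficiently late steps of the algorithm. These steps are contractions, and they draw every orbit towards the ball. The proof needs no preliminary bound on the iterates, no asymptotic regularity, no case distinction and no convergence lemma for real sequences. The bounded variation hypothesis of the original theorem is not used.

*Mathematics Subject Classification:* 47H09, 47H10, 47J25.

*Key words and phrases:* Strict pseudo-contraction, Viscosity approximation, Invariant ball, Hilbert space.

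## 1. Introduction and Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$. Given $0\le k<1$, one calls $T:K\to H$ a *$k$-strict pseudo-contraction* when

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in K.\tag{1.1}$$

This notion is due to Browder and Petryshyn [4], and $k=0$ gives the nonexpansive mappings. We write $F(T)$ for the fixed point set of $T$.

Mann's iteration [9] for such a mapping may fail to converge in norm. For nonexpansive mappings, Halpern [7] obtained norm convergence by adding a vanishing pull towards an anchor point, and Moudafi [11] replaced the anchor by a contraction $f$. Marino and Xu [10] brought in a strongly positive operator $A$ and studied

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n.$$

Non-self strict pseudo-contractions were treated by Zhou [20] and by Qin, Kang and Shang [13]. The main result of Cho, Kang, Qin and Shang [5] covers a finite family of them, in the following setting.

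**(A)** $T_1,\dots,T_N:K\to H$ are $k$-strict pseudo-contractions with $F:=\bigcap_iF(T_i)\ne\emptyset$, and $\eta_1,\dots,\eta_N$ are positive numbers with sum $1$. (If the $T_i$ have different constants, $k$ is the largest.)

**(B)** $A$ is a bounded self-adjoint linear operator on $H$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, where $\bar\gamma>0$. The mapping $f:K\to K$ is a contraction with coefficient $\alpha\in(0,1)$, and $0<\gamma<\bar\gamma/\alpha$.

**(C)** The sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ and $\{\gamma_n\}$ satisfy

(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(iii) $k\le\gamma_n\le\lambda<1$ for all $n$.

For $x\in K$, put

$$U_nx=P_K\Big(\gamma_nx+(1-\gamma_n)\sum_{i=1}^N\eta_iT_ix\Big),$$

$$\Phi_nx=\alpha_n\gamma f(x)+\beta_nx+\big((1-\beta_n)I-\alpha_nA\big)U_nx.$$

**Theorem CKQS** ([5, Theorem 2.4]). *Assume* (A), (B), (C), $K\pm K\subset K$ *and*

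(iv) $\sum_n|\gamma_{n+1}-\gamma_n|<\infty$.

*If $\{x_n\}\subset K$ satisfies $x_{n+1}=\Phi_nx_n$, then it converges strongly to a point $q\in F$ such that*

$$\langle\gamma f(q)-Aq,\,p-q\rangle\le0,\quad\forall p\in F.\tag{1.2}$$

The proof in [5] first bounds the orbit and obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [17]. It then uses (iv) to pass to a limiting mapping, compares the orbit with an implicit path whose convergence is quoted from [10], and ends with Xu's lemma on real sequences [19].

Shorter methods are known for theorems of this kind. Maingé [8] separates the case in which $\|x_n-q\|$ eventually decreases from the case in which it does not, and in the second case examines specially chosen indices at which it increases. For general results on strongly quasi-nonexpansive sequences of mappings, see Saejung and Wongchan [15] and Aoyama and Kohsaka [2]. Barros, Guigues, Behling and Santos [3, Lemma 3.1] use an upcrossing argument for Halpern's iteration in finite dimensions. The shortest argument we know is that of Sulaver [16, Lemmas 2.1, 2.2 and Theorem 3.1], for a related viscosity scheme. It bounds the orbit, derives a recursion for $\|x_n-q\|^2$ containing a residual term, and applies a scalar lemma with a hypothesis on subsequences.

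In this paper we study the mappings $\Phi_n$ on a fixed ball instead of following the orbit. We show that, for large $n$, no point of $K$ within distance $\varepsilon$ of $q$ is sent farther than $\varepsilon$ from $q$. An orbit started at $q$ at a late time therefore stays within $\varepsilon$ of $q$, and by contraction every other orbit approaches that one. This proves Theorem CKQS without (iv).

We use only textbook facts: Banach's contraction principle, elementary properties of weak convergence, the formula $\|L\|=\sup_{\|x\|=1}|\langle Lx,x\rangle|$ for self-adjoint $L$, and the identity

$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2.\tag{1.3}$$

We also use that $P_K$ is nonexpansive, and that $P_Ku$ is the unique $y\in K$ with

$$\langle u-y,\,p-y\rangle\le0,\quad\forall p\in K.\tag{1.4}$$

The next two lemmas collect known properties of the mappings (compare [1, 4, 10, 20]). We prove them so that nothing depends on those papers.

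**Lemma 1.1.** *Assume* (A) *and* (iii). *Then:*

(1) *$F$ is closed and convex.*

(2) *Each $U_n:K\to K$ is nonexpansive and fixes every point of $F$.*

(3) *If $z_n\in K$, $z_n\rightharpoonup z$ and $z_n-U_nz_n\to0$ along an infinite set of indices, then $z\in F$.*

*Proof.* Put $B_i=I-T_i$. Expanding the left side of (1.1) gives

$$(1-k)\|B_ix-B_iy\|^2\le2\langle B_ix-B_iy,\,x-y\rangle.\tag{1.5}$$

(1) A point $p\in K$ lies in $F$ if and only if $(1-k)\|B_ix\|^2\le2\langle B_ix,x-p\rangle$ for all $x\in K$ and all $i$. Necessity is (1.5), and sufficiency follows by taking $x=p$. Each of these conditions on $p$ defines a closed convex set.

(2) Put $S_{n,i}=I-(1-\gamma_n)B_i$. By (1.5),

$$\|S_{n,i}x-S_{n,i}y\|^2\le\|x-y\|^2-(1-\gamma_n)(\gamma_n-k)\|B_ix-B_iy\|^2.$$

So each $S_{n,i}$ is nonexpansive and fixes $F$ pointwise, and the same holds for $U_n=P_K\sum_i\eta_iS_{n,i}$.

(3) Fix $p\in F$ and put $y_n=U_nz_n$. Expanding about $y_n$, with a cross term that is nonnegative by (1.4), we get

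$$\|z_n-p\|^2\ge\sum_i\eta_i\|S_{n,i}z_n-p\|^2\ge\sum_i\eta_i\|S_{n,i}z_n-y_n\|^2+\|y_n-p\|^2.$$

Since $\{z_n\}$ is bounded and $z_n-y_n\to0$, it follows that $S_{n,i}z_n-z_n\to0$ for each $i$. By (iii), $B_iz_n\to0$. The set $K$ is weakly closed, so we may take $x=z_n$, $y=z$ in (1.5). In the limit, $(1-k)\|B_iz\|^2\le0$. ∎

**Lemma 1.2.** *Assume* (A), (B), (C), *and put $\mu=\bar\gamma-\gamma\alpha>0$. Then* (1.2) *has exactly one solution $q\in F$, and for all large $n$,*

$$\|\Phi_nx-\Phi_ny\|\le(1-\mu\alpha_n)\|x-y\|,\quad\forall x,y\in K.\tag{1.6}$$

*Proof.* If $0<t\|A\|\le c$, then $0\le cI-tA\le(c-t\bar\gamma)I$, so $\|cI-tA\|\le c-t\bar\gamma$.

With $c=1$ and $t=1/\|A\|$, this shows that $P_F(I-tA+t\gamma f):F\to F$ is a contraction with coefficient $1-t\mu$. By (1.4) for the set $F$, its fixed points are exactly the solutions of (1.2).

For large $n$ we may take $c=1-\beta_n$ and $t=\alpha_n$. Then $\Phi_n$ has Lipschitz constant at most $\alpha_n\gamma\alpha+\beta_n+(1-\beta_n-\alpha_n\bar\gamma)=1-\mu\alpha_n$. ∎

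## 2. Main Results

For completeness we first recover the weak convergence theorem [5, Theorem 2.1]. It is not used afterwards.

**Theorem 2.1.** *Assume* (A), *and let $U=P_K\big(kI+(1-k)\sum_i\eta_iT_i\big)$. Let $t_n\in[0,1]$ satisfy $\sum_nt_n(1-t_n)=\infty$. For any $x_1\in K$, the sequence $x_{n+1}=t_nx_n+(1-t_n)Ux_n$ converges weakly to a point of $F$.*

*Proof.* We use Lemma 1.1 with $\gamma_n\equiv k$. Put $d_n=\|x_n-Ux_n\|$. For $p\in F$, (1.3) gives

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-t_n(1-t_n)d_n^2.$$

Thus $\|x_n-p\|$ converges and $\liminf_n d_n=0$. Also $d_{n+1}\le\|x_{n+1}-Ux_n\|+\|x_n-x_{n+1}\|=d_n$. Hence $d_n\to0$, and all weak cluster points of the bounded sequence $\{x_n\}$ lie in $F$. If $p,p'$ are two of them, then $\|x_n-p\|^2-\|x_n-p'\|^2$ converges, and so does $\langle x_n,p-p'\rangle$. Therefore $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. ∎

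**Remark 2.1.** This is the classical argument (see Opial [12] and Groetsch [6]). It takes the place of the appeal to Reich's theorem [14] in [5].

We turn to strong convergence, for which the following lemma is the key step.

**Lemma 2.1.** *Assume* (A), (B), (C), *and let $q\in F$ solve* (1.2). *Given $\varepsilon>0$, put $D=\{z\in K:\|z-q\|\le\varepsilon\}$. Then, for all large $n$,*

$$\|\Phi_nz-q\|\le\varepsilon,\quad\forall z\in D.$$

*Proof.* Otherwise, for infinitely many $n$ there are $z_n\in K$ and $u_n=\Phi_nz_n$ with

$$\|z_n-q\|\le\varepsilon<\|u_n-q\|.\tag{2.1}$$

We consider only these $n$, taken large enough for (1.6) to hold and $\mu\alpha_n<1$.

Put $v=\gamma f(q)-Aq$, so that $\Phi_nq=q+\alpha_nv$. By (1.6) and (2.1),

$$\begin{aligned}\|u_n-q\|^2&=\langle\Phi_nz_n-\Phi_nq,\,u_n-q\rangle+\alpha_n\langle v,u_n-q\rangle\\&\le(1-\mu\alpha_n)\|u_n-q\|^2+\alpha_n\langle v,u_n-q\rangle.\end{aligned}$$

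Hence

$$\langle v,u_n-q\rangle\ge\mu\varepsilon^2.\tag{2.2}$$

The points $z_n$, $U_nz_n$ and $w_n=\beta_nz_n+(1-\beta_n)U_nz_n$ all lie in the bounded set $D$, so

$$u_n-w_n=\alpha_n\big(\gamma f(z_n)-AU_nz_n\big)\to0.$$

By (1.3) and (2.1),

$$\beta_n(1-\beta_n)\|z_n-U_nz_n\|^2\le\varepsilon^2-\|w_n-q\|^2\le\|u_n-q\|^2-\|w_n-q\|^2\to0.$$

Condition (ii) gives $z_n-U_nz_n\to0$, and therefore $u_n-z_n\to0$. Let $z$ be a weak cluster point of $\{z_n\}\subset D$. Then $z\in F$ by Lemma 1.1(3), while (2.2) gives $\langle v,z-q\rangle\ge\mu\varepsilon^2>0$. This contradicts (1.2). ∎

**Theorem 2.2.** *Let $K$ be a nonempty closed convex subset of $H$, and assume* (A), (B), (C). *For any $x_1\in K$, the sequence*

$$x_{n+1}=P_K\Phi_nx_n,\quad n\ge1,\tag{2.3}$$

*converges strongly to the unique solution $q\in F$ of* (1.2). *In particular, so does every sequence in $K$ with $x_{n+1}=\Phi_nx_n$, and Theorem CKQS holds.*

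*Proof.* Fix $\varepsilon>0$. Choose $m$ so that $\mu\alpha_n<1$, (1.6) and the conclusion of Lemma 2.1 hold for all $n\ge m$. Since $P_K$ is nonexpansive and fixes $q$, we have $P_K\Phi_n(D)\subset D$ for these $n$. So the orbit defined by $x'_m=q$ and $x'_{n+1}=P_K\Phi_nx'_n$ stays in $D$. By (1.6), for $n>m$,

$$\|x_n-q\|\le\varepsilon+\|x_n-x'_n\|\le\varepsilon+\|x_m-q\|\prod_{j=m}^{n-1}(1-\mu\alpha_j).$$

The product tends to $0$ because $\sum_j\alpha_j=\infty$. As $\varepsilon$ was arbitrary, $x_n\to q$. ∎

**Remark 2.2.** The projection in (2.3) serves only to make the recursion well defined. The hypothesis $K\pm K\subset K$ of [5] says that $K$ is a closed subspace. If moreover $A(K)\subset K$, then $\Phi_n(K)\subset K$ and the projection has no effect. If $A$ is given only as an operator on that subspace, extend it by $\bar\gamma I$ on $K^\perp$. The case $N=1$ of Theorem 2.2 contains [5, Lemma 2.1].

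**Remark 2.3.** The earlier methods, applied to this algorithm, also need the facts in Lemmas 1.1 and 1.2. The saving lies in what follows those facts.

(1) Compared with [5], we use neither Suzuki's lemma, nor the implicit path and its convergence theorem, nor Xu's lemma. We also have no need to show first that $\{x_n\}$ is bounded or asymptotically regular.

(2) The idea that a step away from $q$ forces both a small residual and an inequality such as (2.2) is Maingé's [8], and his method is the closest to ours. We apply the idea to arbitrary points of a fixed ball. This removes the bound on the orbit, the construction of special indices and the whole eventually monotone case.

(3) Compared with [16], we need no bound on the orbit, no recursion carrying a residual term, and no scalar lemma. The one estimate made on $\{x_n\}$ is the displayed line in the proof of Theorem 2.2.

Comparing two orbits through a contraction estimate is a familiar device; see, for example, Suzuki [18]. We have not seen it combined with invariant balls in this setting. It relies on nonexpansiveness, which is available here, whereas [2, 15, 16] also treat quasi-nonexpansive mappings. In view of those general results, we claim no priority for the removal of (iv).

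The choice $A=I$, $\gamma=\bar\gamma=1$ gives the following form of [5, Theorem 2.2], for a finite family and without (iv).

**Corollary 2.3.** *Assume* (A) *and* (C), *and let $f:K\to K$ be a contraction. Every sequence in $K$ satisfying*

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\beta_n-\alpha_n)U_nx_n$$

*converges strongly to the unique $q\in F$ with $\langle f(q)-q,p-q\rangle\le0$ for all $p\in F$.*

**Remark 2.4.** For $N=1$ and $k=0$, Corollary 2.3 gives [5, Theorem 2.3] under the bound $\gamma_n\le\lambda<1$. That bound is not repeated in the printed statement of that theorem, but it cannot simply be omitted. Take $K=H=\mathbb R$, $T_1=0$, $f\equiv1$ and

$$\alpha_n=\frac1{2n+4},\qquad\beta_n=\frac12,\qquad\gamma_n=\frac n{n+1}.$$

Then (i), (ii) and (iv) hold and the constant sequence $x_n=1/2$ satisfies the recursion, although $F=\{0\}$.

## References

1. G. L. Acedo and H. K. Xu, Iterative methods for strict pseudo-contractions in Hilbert spaces, *Nonlinear Anal.*, **67** (2007), 2258-2271.
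2. K. Aoyama and F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, **2014** (2014), Article 17.
3. P. Barros, V. Guigues, R. Behling and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).
4. F. E. Browder and W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.*, **20** (1967), 197-228.
5. Y. J. Cho, J. I. Kang, X. Qin and M. Shang, Weak and strong convergence theorems of a Mann-type iterative algorithm for k-strict pseudo-contractions, *Taiwanese J. Math.*, **14** (2010), 1439-1455.
6. C. W. Groetsch, A note on segmenting Mann iterates, *J. Math. Anal. Appl.*, **40** (1972), 369-372.
7. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.
8. P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899-912.
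9. W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.*, **4** (1953), 506-510.
10. G. Marino and H. K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **318** (2006), 43-52.
11. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46-55.
12. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591-597.
13. X. Qin, S. M. Kang and M. Shang, Strong convergence theorems of k-strict pseudo-contractions in Hilbert spaces, *Czechoslovak Math. J.*, **59** (2009), 695-706.
14. S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, *J. Math. Anal. Appl.*, **67** (1979), 274-276.
15. S. Saejung and K. Wongchan, Strong convergence for a strongly quasi-nonexpansive sequence in Hilbert spaces, *Abstr. Appl. Anal.*, **2013** (2013), Article ID 174302.
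16. E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).
17. T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, *J. Math. Anal. Appl.*, **305** (2005), 227-239.
18. T. Suzuki, Moudafi's viscosity approximations with Meir-Keeler contractions, *J. Math. Anal. Appl.*, **325** (2007), 342-352.
19. H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66** (2002), 240-256.
20. H. Y. Zhou, Convergence theorems of fixed points for k-strict pseudo-contractions in Hilbert spaces, *Nonlinear Anal.*, **69** (2008), 456-462.
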